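\documentclass[11pt,oneside]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}^{(n,\eta)}}
\newcommand{\Err}{\mathcal{E}_{n,\eta}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A threshold for the order of central finite differences in the spectral approximation of Sturm--Liouville operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the $(2\eta+1)$-point central finite difference scheme with $n$ nodes for a smooth Dirichlet Sturm--Liouville problem. Bianchi suggested that, on the grid induced by the Liouville transformation, the maximum relative error over all $n$ eigenvalues vanishes as $n,\eta\to\infty$. We ask how fast $\eta$ may grow with $n$, when the grid and the coefficients are continued smoothly to the ghost nodes.

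For his Euler--Cauchy operator $-(\alpha x^2u')'$ there is a sharp threshold, $\eta_c=(4n^2\log n/(3\alpha))^{1/3}$. The error vanishes if $\eta\to\infty$ and $\limsup\eta/\eta_c<1$, and it does not if $\liminf\eta/\eta_c>1$. In the second case, if $\eta=o(n)$, even the first eigenvalue diverges, and if $\eta_c/\eta$ converges, the rescaled low spectrum is distributed along an explicit parabola in the complex plane. The least error over all orders is $n^{-1/3+o(1)}$.

For general coefficients and a non-uniform Liouville grid we prove convergence when $\eta\to\infty$ below an explicit multiple of $(n^2\log n)^{1/3}$. We prove divergence above a second multiple, provided that $\eta=o(n)$, the diffusion coefficient is analytic, and the grid map has nonvanishing second derivative.
\end{abstract}

\section{Introduction}\label{sec:intro}
Our model is the regular Sturm--Liouville eigenvalue problem
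\begin{equation}\label{eq:SLP}
\begin{cases}-(p(x)u'(x))'+q(x)u(x)=\lambda w(x)u(x), & x\in(a,b),\\ u(a)=u(b)=0.\end{cases}
\end{equation}
A matrix method with $n$ unknowns returns $n$ eigenvalues, of which usually only the lowest are accurate, see \cite{Z15}. Bianchi \cite{B19,B21} measured the maximum relative error $\Err$ through the spectral symbol of the theory of Generalized Locally Toeplitz sequences \cite{GS17}. For central finite differences (FD) with $2\eta+1$ points, on the grid induced by the Liouville transformation, the symbol tends to the exact one as $\eta\to\infty$. Experiments with an Euler--Cauchy operator led him to suggest that $\Err\to0$ as $n,\eta\to\infty$ \cite[Subsection 4.2]{B19}, and to call for schemes whose order depends on the mesh \cite[Section 6]{B19}.

The symbol is computed for fixed $\eta$, so it concerns the iterated limit in which $n$ tends to infinity first. A mesh-dependent order raises another question: \emph{how fast may $\eta$ grow with $n$?} One could expect $\eta=o(n)$ to be enough, since the stencils then shrink to points. We show that the answer is $\eta\asymp(n^2\log n)^{1/3}$ for the Euler--Cauchy operator, and we find the exact constant. For larger orders $\eta=o(n)$ the spectral symbol is the exact one, yet no discrete eigenvalue stays bounded.

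We change the scheme of \cite{B19} in one respect. There, the grid map is continued outside the interval by the identity, and $p$ by constants. We continue both smoothly. This affects only the first and last $\eta-1$ rows, and for fixed $\eta$ it does not affect the symbol. We make no claim about the non-smooth continuation.

Apart from \cite{B19,B21}, the closest work that we know is the following. On uniform grids, the limit of the weights as $\eta\to\infty$ and their Gaussian damping were studied by Fornberg \cite{F90} and Boyd \cite{Boyd94}, and Zhao \cite{Zhao07} traced spurious eigenvalues numerically to one-sided stencils. Hermanns and Hern\'andez \cite{HH08} stabilize high-order schemes by adapting the grid to the order. Our stencils are all central, and the failure is caused by the stretching of the grid. Removing a winding number by a diagonal similarity is an idea of Schmidt and Spitzer \cite{SS60}. Their theory, like the recent studies \cite{dBH26,Sh26} of non-normal Toeplitz and locally Toeplitz matrices, concerns a fixed bandwidth. Parabolas are familiar from the pseudospectra of convection--diffusion operators \cite{RT94}; here one carries the exact eigenvalues of a scheme for a self-adjoint problem. We know of no earlier threshold for the joint limit.

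The contents are as follows.
\begin{itemize}
\item Sections \ref{sec:model} and \ref{sec:FD} describe the equation, the scheme, and its weights for growing order.
\item Section \ref{sec:example} states the sharp result for the Euler--Cauchy operator.
\item Section \ref{sec:theory} treats general coefficients and grids. Theorem \ref{thm:below} gives error bounds below the threshold. Theorem \ref{thm:above} gives divergence above it, for $\eta=o(n)$, analytic $p$, and grid maps with nonvanishing second derivative. The results of Section \ref{sec:example} are then proved.
\item The appendices contain the proofs of three technical lemmas.
\end{itemize}

\subsection{About the notation}
Throughout, $\eta=\eta(n)\ge1$, limits are taken as $n\to\infty$, and
\[
h=\frac1{n+1},\qquad t_i=ih,\qquad \eps=\eta h,\qquad \kappa=\frac{\eta^3}{n^2\log n}.
\]
The letters $c,C$ denote positive constants independent of $n$. We fix a small compact interval $J$ with $[0,1]$ in its interior; functions of $t$ are defined near $J$. We write $X=O_*(Y)$ if $|\partial_t^jX|\le C_jY$ on $J$ for every $j\geq0$. An exponent $o(1)$ in $Y$ may depend on $j$.

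For $G(t,\theta)=\sum_kG_k(t)e^{\ii k\theta}$ we put $T(G)=(G_{j-i}(t_i))_{i,j=1}^n$. A function of $t$ is identified with the diagonal matrix of its values at $t_1,\dots,t_n$. Vectors in $\C^n$ are extended by zero to $\mathbb Z$, and $(\nabla u)_i=u_{i+1}-u_i$.

\section{The model equation}\label{sec:model}
We assume that $p,q,w$ are $C^\infty$ near $[a,b]$, with $p,w>0$ and $q\ge0$ on $[a,b]$. The eigenvalues $0<\lambda_1<\lambda_2<\cdots$ of \eqref{eq:SLP} satisfy
\begin{equation}\label{eq:weyl}
\lambda_k=(k\pi/B)^2+O(1),\qquad B=\int_a^b\sqrt{w/p}\,dx .
\end{equation}
A \emph{grid map} is a function $\tau$, $C^\infty$ near $[0,1]$, with $\tau'>0$, $\tau(0)=a$ and $\tau(1)=b$. We put
\[
g=\tau''/\tau',\qquad \gamma_+=\max_{[0,1]}|g|,\qquad \gamma_-=\min_{[0,1]}|g|,
\]
and we always assume that the grid is non-uniform, that is, $\gamma_+>0$. With $p,q,w$ evaluated at $\tau(t)$, let
\[
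\rho=\sqrt{p/\tau'},\qquad m=w\tau'^2/p,\qquad V_0=q\tau'^2/p,\qquad V=V_0+\rho''/\rho .
\]
The substitution $v=\rho\,(u\circ\tau)$ turns \eqref{eq:SLP} into
\begin{equation}\label{eq:normal}
-v''+Vv=\lambda mv,\qquad v(0)=v(1)=0 .
\end{equation}
The \emph{Liouville grid} is the one for which $m\equiv B^2$. For this grid $g=B\,(\sqrt{p/w})'\circ\tau$.

\section{Central finite differences and their symbol}\label{sec:FD}
\subsection{The $(2\eta+1)$-point central FD discretization}
For $t\in J$ let $x_k=\tau(t+kh)$. Let $c_k(t)$, $|k|\le\eta$, be the weights for which $\sum_kc_k(t)P(x_k)=P''(x_0)$ for all polynomials $P$ of degree at most $2\eta$. The scheme of \cite[Subsection 3.2]{B19}, in difference form and with $t=t_i$, is
\[
(\LL u)_i=\frac1{w(x_0)}\Big[-\sum_{0<|k|\le\eta}c_k(t_i)\,p\Big(\frac{x_0+x_k}2\Big)(u_{i+k}-u_i)+q(x_0)u_i\Big],\qquad i=1,\dots,n .
\]
Recall that $u$ vanishes at the boundary and ghost nodes. Equivalently,
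\begin{equation}\label{eq:scheme}
h^2m(t_i)(\LL u)_i=\sum_{|k|\le\eta}a_k(t_i)u_{i+k}+h^2V_0(t_i)u_i ,
\end{equation}
where $a_k=-h^2\tau'^2c_k\,p(\frac{x_0+x_k}2)/p(x_0)$ for $k\ne0$, and $a_0=-\sum_{k\ne0}a_k$.

\begin{definition}[Maximum relative error]
Order the possibly complex eigenvalues $\lambda_k(\LL)$ by nondecreasing modulus, breaking ties arbitrarily. We set
\[
\Err=\max_{1\le k\le n}\left|\frac{\lambda_k(\LL)}{\lambda_k}-1\right| .
\]
\end{definition}

\subsection{The weights for growing order}
For a uniform grid and constant $p$ one has $a_k=d_k$, where
\[
b_k=\binom{2\eta}{\eta+k}\Big/\binom{2\eta}{\eta},\qquad d_k=\frac{2(-1)^kb_k}{k^2}\quad(k\ne0),\qquad d_0=-\sum_{k\ne0}d_k .
\]
Their symbol is $f_\eta(\theta)=\sum_kd_ke^{\ii k\theta}$; in particular $f_1=2-2\cos\theta$. By the binomial theorem,
\begin{equation}\label{eq:beta}
f_\eta''(\theta)=2-2\beta(e^{\ii\theta}),\qquad \beta(z):=\sum_k(-1)^kb_kz^k=(2-z-z^{-1})^\eta\Big/\binom{2\eta}{\eta}.
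\end{equation}
The next two lemmas are proved in Appendix \ref{app:weights}. The first collects elementary and largely classical facts.

\begin{lemma}\label{lem:uniform}
The following hold uniformly in $\eta\ge1$.
\begin{enumerate}[(i)]
\item $b_k\le2e^{-k^2/\eta}$, and $\log b_k=-k^2/\eta+O(k^2/\eta^2+k^4/\eta^3)$ for $|k|\le\eta/2$.
\item On $(0,\pi]$ we have $f_1\le f_\eta\le\theta^2$ and $0\le f_\eta'\le2\theta$, and $f_\eta/\theta^2$ is strictly decreasing. Moreover $1-f_\eta(\pi)/\pi^2\sim4\pi^{-3/2}\eta^{-1/2}$ as $\eta\to\infty$.
\item For complex $|\theta|\le5/4$, both $f_\eta(\theta)-\theta^2$ and its derivative are $O(2^{-\eta})$.
\item $\int_0^{2\pi}|\beta(e^{y+\ii\xi})|\,d\xi\le Ce^{\eta y^2/4}$ for $-2\le y\le2$.
\end{enumerate}
\end{lemma}

Put $\varpi_k(\sigma)=b_k\exp(\sigma|k|+\eps k^2/\eta)$. Completing the square in (i) gives, for $\eps\le1/2$ and $\sigma,j\ge0$,
\begin{equation}\label{eq:gauss}
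\sum_k\big(1+|k|/\sqrt\eta\big)^j\varpi_k(\sigma)\le C_j\sqrt\eta\,\big(1+\sigma\sqrt\eta\big)^j\exp\Big(\frac{\eta\sigma^2}{4(1-\eps)}\Big).
\end{equation}
The stretching of the grid enters mainly through
\[
s(t)=h\tau'(t)\sum_{0<|j|\le\eta}\frac1{x_0-x_j}.
\]
We call a function $\Xi(t,k)$ of real $|k|\le\eta+1$ \emph{admissible} if $\Xi(t,0)=0$ and $\partial_k\Xi=O_*(h+|k|\eps h)$.

\begin{lemma}\label{lem:weights}
Let $\eps\to0$. Then $s=\eps g+O_*(\eps^3)$. For every admissible $\Xi$ and $0<|k|\le\eta$,
\begin{equation}\label{eq:ak}
e^{\Xi(t,k)}a_k(t)=d_k\,e^{-ks(t)}\big(1+ks(t)+r(t,k)\big),
\end{equation}
where $r$ is defined for real $|k|\le\eta+1$ and
\begin{equation}\label{eq:r}
r(t,0)=0,\qquad \partial_kr=O_*\big(h(1+k^2\eps^2)e^{\eps k^2/\eta}\big).
\end{equation}
If $p$ is analytic near $[a,b]$, then also $a_0=d_0-s^2+O_*(\eps h)$.
\end{lemma}

\section{Application to the Euler--Cauchy differential operator}\label{sec:example}
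Fix $\alpha>0$. The test problem of \cite[Section 4]{B19} is
\begin{equation}\label{eq:EC}
-(\alpha x^2u')'=\lambda u\quad\text{on }(1,e^{\sqrt\alpha}),\qquad u(1)=u(e^{\sqrt\alpha})=0 .
\end{equation}
Here $B=1$ and $\lambda_k=k^2\pi^2+\alpha/4$. The Liouville grid is $\tau(t)=e^{\sqrt\alpha\,t}$, $t\in\R$, so that $\gamma_\pm=\sqrt\alpha$ and the scheme is defined for all $n$ and $\eta$.

\begin{theorem}\label{thm:EC}
Discretize \eqref{eq:EC} on the Liouville grid, and let $\eta_c=\big(\frac{4}{3\alpha}n^2\log n\big)^{1/3}$.
\begin{enumerate}[(i)]
\item If $\eta\to\infty$ and $\limsup\eta/\eta_c<1$, then $\Err\to0$.
\item If $\liminf\eta/\eta_c>1$, then $\liminf\Err>0$. If in addition $\eta=o(n)$, then for large $n$ every eigenvalue of $\LL$ has modulus at least $c\eta^2$, and $\Err\to\infty$.
\item If $\eta=o(n)$ and $1-(\eta_c/\eta)^{3/2}\to y\in(0,1]$, then for every $F\in C_c(\C)$
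\begin{equation}\label{eq:parabola}
\lim_{n\to\infty}\frac1{\sqrt\alpha\,\eta}\sum_{k=1}^nF\left(\frac{\lambda_k(\LL)}{\alpha\eta^2}\right)=\frac1{2\pi}\int_\R F\big((x+\ii y)^2\big)\,dx .
\end{equation}
\item $\inf_{\eta\ge1}\Err=n^{-1/3+o(1)}$, and $\eta=\lfloor n^{2/3}\rfloor$ achieves this rate.
\end{enumerate}
\end{theorem}
\begin{proof}
See Subsection \ref{ssec:proofEC}.
\end{proof}

The exact eigenvalues satisfy \eqref{eq:parabola} with $y=0$. Thus the positive half-line opens into a parabola as $\eta$ crosses $\eta_c$. In case (iii), at least $(y/\pi-o(1))\sqrt\alpha\,\eta$ eigenvalues have negative real part, so the semi-discrete heat equation is unstable.

Informally, the constant arises as follows. A diagonal similarity removes the factor $e^{-ks}$ from \eqref{eq:ak} and leaves a symbol close to $(\theta-\ii s)^2$. To recover $\theta^2$ one must shift $\theta$ by $\ii s$. Near $\theta=\pi$ this shift produces a term of size $se^{\eta s^2/4}$, up to logarithms. Since $s=\sqrt\alpha\,\eta h$, the term reaches size one when $\alpha\kappa/4=1/3$.

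\begin{remark}
For $n=10^3$ and $\alpha=1$ we have $\eta_c\approx210$, whereas the FD experiments in \cite{B19} use $\eta\le15$. For $\eta=10$ the limiting error given by Theorem \ref{thm:below} is $1-f_{10}(\pi)/\pi^2\approx0.2225$. The value reported in \cite{B19} for $n=10^3$ is $0.2210$.
\end{remark}

\section{Theoretical results}\label{sec:theory}
\subsection{Below the threshold}

\begin{theorem}\label{thm:below}
Suppose that $\limsup\gamma_+^2\kappa<4/3$. There is a sequence $\Delta_n=n^{-1/3+\gamma_+^2\kappa/4+o(1)}\to0$ such that, for large $n$ and all $k=1,\dots,n$, the following hold.
\begin{enumerate}[(i)]
\item $|\lambda_k(\LL)/\lambda_k-1|\le Ck/n+\Delta_n$.
\item If the grid is the Liouville grid, then
\[
\left|\frac{\lambda_k(\LL)}{\lambda_k}-\frac{f_\eta(k\pi h)}{(k\pi h)^2}\right|\le\Delta_n .
\]
Hence $\Err=1-f_\eta(\pi)/\pi^2+O(\Delta_n)$, which tends to zero if $\eta\to\infty$.
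\end{enumerate}
\end{theorem}

We use Kahan's theorem \cite{K75}: if $X$ is Hermitian and $Y$ is arbitrary, both of size $n\ge2$, then their eigenvalues, ordered by real part, differ by at most $C\|X-Y\|\log n$, with $C$ absolute. We need it in relative form.

\begin{lemma}\label{lem:kahan}
Let $H$ be positive definite of size $n\geq2$, and let $\|H^{-1/2}EH^{-1/2}\|\le\vartheta\le1/2$. If eigenvalues are ordered by modulus, then $|\log\lambda_k(H+E)-\log\lambda_k(H)|\le C\vartheta\log n$.
\end{lemma}
\begin{proof}
The numerical range of $H+E$ lies in the open right half-plane, so its principal logarithm exists. Put $X=H^{-1/2}EH^{-1/2}$ and $S_u=H^{1/2}(H+u)^{-1}$. The resolvent identity gives
\[
\log(H+E)-\log H=\int_0^\infty S_u\,X\big(1+H(H+u)^{-1}X\big)^{-1}S_u\,du .
\]
The middle factor has norm at most $2\vartheta$, and $\int_0^\infty S_u^2\,du=1$. By Cauchy--Schwarz the integral has norm at most $2\vartheta$. Apply Kahan's theorem to the two logarithms.
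\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Let $N$ denote any quantity of the form $n^{\gamma_+^2\kappa/4+o(1)}$; it absorbs constants and powers of $\log n$. We have $\eps\le n^{-1/3+o(1)}$, $\eps\sqrt\eta=O(\sqrt{\log n})$, and $\bar s:=\max_{[0,1]}|s|=(\gamma_++o(1))\eps$. So \eqref{eq:gauss} gives
\begin{equation}\label{eq:sumN}
\sum_k|k|(1+|k|\eps)^3\varpi_k(\bar s)\le\eta N .
\end{equation}

\emph{Step 1: comparison with a symmetric matrix.} Put $H=T(f_\eta)+h^2V$ and $E=h^2m\rho\LL\rho^{-1}-H$. We claim that
\begin{equation}\label{eq:form}
|\langle Eu,v\rangle|\le\eps N\|\nabla u\|\|\nabla v\| .
\end{equation}
Since $h\|u\|\le\|\nabla u\|$, we have $\|\nabla(\varphi u)\|\le C\|\varphi\|_{C^1[0,1]}\|\nabla u\|$ for every function $\varphi$. It is therefore enough to bound $\rho^{-1}E\rho$.

Let $e_k=a_k-d_k\rho(t+kh)/\rho(t)$ for $k\ne0$. From $\sum k^2d_k=-2$ and $\sum|k^3d_k|=O(\eta)$ we get $\sum_kd_k\rho(t+kh)=-h^2\rho''+O(h^2\eps)$. By \eqref{eq:scheme}, up to a harmless diagonal matrix $O(h^2\eps)$, the matrix $\rho^{-1}E\rho$ acts as $u\mapsto\sum_ke_k(t_i)(u_{i+k}-u_i)$.

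For a Laurent polynomial $\Phi$, define the Laurent polynomial $\mathcal Q\Phi$ by
\[
\Phi(z)-\Phi(1)=\Phi'(1)(z-1)+(2-z-z^{-1})\,\mathcal Q\Phi(z).
\]
Let $\Gamma_j(t)$ be the coefficients of $\mathcal Q\sum_ke_k(t)z^k$. Then
\[
\sum_ke_k(t_i)(u_{i+k}-u_i)=\Big(\sum_kke_k(t_i)\Big)(\nabla u)_i+\sum_j\Gamma_j(t_i)(\nabla^*\nabla u)_{i+j}.
\]
After a summation by parts, \eqref{eq:form} follows from the two bounds
\begin{equation}\label{eq:two}
\max_{[0,1]}\Big|\sum_kke_k\Big|\le h\eps N,\qquad \sum_j\|\Gamma_j\|_{C^1[0,1]}\le\eps N .
\end{equation}
For the first, apply the weights $c_k$ to $x\mapsto p(\frac{x_0+x}2)(\tau^{-1}(x)-t)$, whose second derivative at $x_0$ is $(\rho^2)'/\tau'$. The weights are exact on quadratics, so
\[
\sum_kka_k=-2h\rho'/\rho+O\Big(h^2\sum_k|k^3a_k|\Big).
\]
The error is at most $h\eps N$, by \eqref{eq:ak} with $\Xi=0$ and \eqref{eq:sumN}. Also $\sum_kkd_k\rho(t+kh)/\rho(t)=-2h\rho'/\rho+O(h\eps)$. This proves the first bound.

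For the second, split $e_k=e_k^{(1)}+e_k^{(2)}$ with $e_k^{(1)}=d_k[(1+ks)e^{-ks}-1]$. Lemma \ref{lem:weights} gives
\[
\|e_k^{(2)}\|_{C^1[0,1]}\le Ch|k|^{-1}(1+|k|\eps)^3\varpi_k(\bar s).
\]
The moduli of the coefficients of $\mathcal Qz^k$ sum to $k(k-1)/2\le k^2$. So by \eqref{eq:sumN} the terms $e^{(2)}_k$ contribute at most $\eps N$. Next, by \eqref{eq:beta}, up to a term independent of $z$,
\[
\sum_ke_k^{(1)}z^k=-2\int_0^{s(t)}\sigma\,\Phi_\sigma(z)\,d\sigma,\qquad \Phi_\sigma(z)=\beta(ze^{-\sigma}).
\]
Let $|\sigma|\le\bar s$. On the disc $|z-1|\le1/2$ we have $|\Phi_\sigma|\le1$. Using the maximum principle in this disc, we obtain $|\mathcal Q\Phi_\sigma|\le C(1+|\Phi_\sigma|)$ for $e^{-1}\le|z|\le e$. Cauchy's formula on $|z|=e^{\pm1/\sqrt\eta}$ and Lemma \ref{lem:uniform}(iv) bound the $j$-th coefficient of $\mathcal Q\Phi_\sigma$ by $Ne^{-|j|/\sqrt\eta}$. Since $s,s'=O(\eps)$, the terms $e_k^{(1)}$ contribute at most $\eps^2\sqrt\eta N$, which is again bounded by a quantity $\eps N$. This proves \eqref{eq:two}.

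\emph{Step 2: the lower eigenvalues of the symmetric matrix.} Put $T_1=T(f_1)$ and $H_1=T_1+h^2V\le H$. Let $\mu_k$ and $\mu_k^1$ be the eigenvalues of $h^{-2}m^{-1}H$ and $h^{-2}m^{-1}H_1$, in increasing order. Both are $O(k^2)$.

We compare $\mu_k^1$ with the eigenvalues of \eqref{eq:normal} in the usual way. For $v\in H_0^1(0,1)$, replacing $\int mv^2$ or $\int Vv^2$ by its nodal Riemann sum causes an error of at most $Ch\|v\|_{L^2}\|v'\|_{L^2}$. Moreover $h^{-1}\sum_i|v(t_{i+1})-v(t_i)|^2\le\|v'\|_{L^2}^2$, with equality for piecewise linear interpolants. The bound $\|v'\|_{L^2}\le Ck\|v\|_{L^2}$ holds on the span of the first $k$ eigenfunctions, and on the span of the first $k$ interpolated eigenvectors. The min--max principle, used in both directions, gives $\mu_k^1=\lambda_k(1+O(kh))$ for $kh\le c$. In particular $H_1\ge ch^2$. Since also $H_1\ge T_1-Ch^2$, we obtain
\begin{equation}\label{eq:coercive}
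cT_1\le H_1\le H\le CT_1 .
\end{equation}
Let $u$ be in the span of the first $k$ eigenvectors of $m^{-1}H_1$. Then $\|H_1u\|^2\le Ck^2h^2\langle H_1u,u\rangle$, so $\|T_1u\|\le Ckh\|\nabla u\|$. Consequently
\[
\|\nabla u\|_\infty^2\le h\|\nabla u\|^2+2\|\nabla u\|\|T_1u\|\le Ckh\|\nabla u\|^2 .
\]
As $f_\eta-f_1\le\theta^2-f_1\le Cf_1^2$ on $[-\pi,\pi]$, it follows that
\[
\langle(H-H_1)u,u\rangle\le C\big(\|T_1u\|^2+|u_1|^2+|u_n|^2\big)\le Ckh\langle H_1u,u\rangle .
\]
By min--max again,
\begin{equation}\label{eq:low}
\mu_k=\lambda_k\,(1+O(kh)),\qquad k=1,\dots,n,
\end{equation}
the range $kh>c$ being covered by \eqref{eq:coercive}.

\emph{Step 3: the upper eigenvalues on the Liouville grid.} We have $T(f_\eta)=\tilde T+(d_{i+j}+d_{2n+2-i-j})_{i,j}$, where $\tilde T$ has the discrete sines as eigenvectors and the eigenvalues $f_\eta(k\pi h)$. By Lemma \ref{lem:uniform}(i), the second matrix is within $O(h^2)$ in norm of a symmetric matrix of rank $O(\sqrt\eta\log n)$, and $\sqrt\eta\log n\le n^{1/3+o(1)}$. Use interlacing, the bounds $T(f_\eta)\le f_\eta(\pi)$ and $0\le f_\eta'\le2\theta$, the identity $m=B^2$, and \eqref{eq:weyl}. For $k\ge n^{2/3}$ they give
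\begin{equation}\label{eq:high}
\big|\mu_k/\lambda_k-f_\eta(k\pi h)/(k\pi h)^2\big|\le n^{-1/3+o(1)} .
\end{equation}
For $k<n^{2/3}$ the same bound follows from \eqref{eq:low} and $f_1\le f_\eta\le\theta^2$.

Finally, $h^2\LL$ is similar to $m^{-1/2}(H+E)m^{-1/2}$. By \eqref{eq:form}, \eqref{eq:coercive} and Lemma \ref{lem:kahan}, $|\lambda_k(\LL)/\mu_k-1|\le\eps N$. Now \eqref{eq:low} gives (i), and \eqref{eq:high} with Lemma \ref{lem:uniform}(ii) gives (ii).
\end{proof}

\subsection{Above the threshold}

\begin{theorem}\label{thm:above}
Let $p$ be analytic near $[a,b]$ and let $\gamma_->0$. If $\eta=o(n)$ and $\liminf\gamma_-^2\kappa>4/3$, then there is $c>0$ such that, for large $n$, the matrix $\LL$ has no eigenvalue in the disc $|\lambda|\le c\eta^2$.
\end{theorem}

\begin{corollary}\label{cor:best}
Let $p$ be analytic near $[a,b]$, let $(p/w)'$ have no zero in $[a,b]$, and use the Liouville grid. Every choice $\eta=o(n)$ gives $\Err\ge c\,n^{-1/3}(\log n)^{-1/6}$ for large $n$, while $\eta=\lfloor n^{2/3}\rfloor$ gives $\Err=n^{-1/3+o(1)}$.
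\end{corollary}

Both proofs use a family of diagonal similarities. Let $p$ be analytic and $\eps\to0$. Given a real function $\sigma(t)$ with $\sigma'=O_*(\eps)$, put $D(t)=\exp(h^{-1}\int_0^t(s-\sigma))$. Then $D(t+kh)/D(t)=\exp(k(s-\sigma)+\Xi)$ with $\Xi$ admissible. By \eqref{eq:scheme} and Lemma \ref{lem:weights},
\begin{equation}\label{eq:G}
D^{-1}h^2m\LL D=T(G),\qquad G(t,\theta)=F_{s(t)}\big(\theta+\ii\sigma(t)\big)+R(t,\theta),
\end{equation}
where
\begin{align}
F_s(\theta)&=f_\eta(\theta)-\ii sf_\eta'(\theta)-s^2=d_0-s^2+\sum_{k\ne0}d_k(1+ks)e^{\ii k\theta},\label{eq:F}\\
R(t,\theta)&=R_0(t)+\sum_{k\ne0}d_k\,r(t,k)\,e^{-k\sigma(t)}e^{\ii k\theta},\qquad R_0=O_*(\eps h).\label{eq:R}
\end{align}
Consider $\sigma=0$. The terms $kd_ks$ contribute the entries $\frac12kd_k(s(t_i)-s(t_{i+k}))=O(\eps hb_k)$ to the symmetric part of $T(G)$. Estimating row sums by \eqref{eq:r} and \eqref{eq:gauss}, we find, in operator norm,
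\begin{equation}\label{eq:sym}
\tfrac12\big(T(G)+T(G)^*\big)=T(f_\eta)-s^2+O\big(h\log(2\eta)+\eps^3\big)\qquad(\sigma=0).
\end{equation}

We shall choose $\sigma$ so that the symbol, after subtraction of the spectral parameter, has winding number zero. In the next three lemmas we assume the hypotheses of Theorem \ref{thm:above}. After reflecting $x$ and $t$ if necessary, and shrinking $J$, we have $g>0$ on $J$, so that $s\asymp\eps$. Put $\ell=\log(1/\eps)\to\infty$. Then $\ell\le(\frac13+o(1))\log n$ and $\eta\eps^2\sim\kappa\log n\ge c\ell$. In particular
\begin{equation}\label{eq:scales}
\eta^{-1/2}=o(\eps),\qquad \ell\le\log\eta,\qquad \eta^{-1/2}\log\eta\le\eps^{1-o(1)},\qquad h\log\eta\le\eps^{3-o(1)}.
\end{equation}

\begin{lemma}\label{lem:model}
Uniformly for $s\asymp\eps$, there are numbers $\sigma_-(s)<\sigma_+(s)$ and $\delta=c\,\eta^{-1/2}\ell^{-3/2}$ with the following properties.
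\begin{enumerate}[(i)]
\item $\sigma_\pm\sim2\sqrt{\ell/\eta}$, and $(\eps\partial_s)^j\sigma_\pm=O(\eta^{-1/2})$ for each $j\ge1$.
\item If $|\sigma-\sigma_\pm|\le\delta$, then $c/\ell\le|F_s(\xi+\ii\sigma)|\le C$ for $1\le\xi\le2\pi-1$. Along this segment the continuous argument of $F_s$ stays bounded. Its increment is $o(1)$ in the case of $\sigma_-$, and $-2\pi+o(1)$ in the case of $\sigma_+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sqrt{\ell/\eta}\le\sigma\le3\sqrt{\ell/\eta}$ and $\xi=\pi+\phi$, $|\phi|\le\pi$. The terms of \eqref{eq:F} with $k\le-\sqrt\eta$ sum to $-\Pi(\phi)$, where
\[
\Pi(\phi)=\sum_{\sqrt\eta\le j\le\eta}\Pi_je^{-\ii j\phi},\qquad \Pi_j=\frac{2b_j(js-1)}{j^2}e^{j\sigma}>0 .
\]
The sum of the other terms differs from $F_s(\xi)$ by at most
\[
\sum_{0<|k|<\sqrt\eta}|d_k|(1+|k|s)|k|\sigma e^{\sigma\sqrt\eta}+\sum_{|k|\ge\sqrt\eta}|d_k|(1+|k|s)\le C\sigma(\log\eta+\eps\sqrt\eta)e^{3\sqrt\ell}+C\eps .
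\]
This is at most $\eps^{1-o(1)}$, by \eqref{eq:scales}. Lemma \ref{lem:uniform}(ii) gives $F_s(\xi)=(\pi-|\phi|)^2+O(\eps)$. Hence
\begin{equation}\label{eq:FPi}
F_s(\xi+\ii\sigma)=(\pi-|\phi|)^2-\Pi(\phi)+O(\sqrt\eps).
\end{equation}

Write $j=j_0+u\sqrt\eta$ with $j_0=\eta\sigma/2$. By Lemma \ref{lem:uniform}(i), the quotient of $\Pi_j$ by $2sj_0^{-1}e^{\eta\sigma^2/4}$ is $(1+o(1))e^{-u^2}$ for bounded $u$. It is always at most $2(1+|u|)e^{-u^2}$, because $j_0/j\le1+|u|$. Put $M=\Pi(0)$. Dominated convergence gives
\begin{equation}\label{eq:M}
M\sim2\sqrt{\pi\eta}\,sj_0^{-1}e^{\eta\sigma^2/4},\qquad \partial_\sigma^kM=\sum_jj^k\Pi_j\sim j_0^kM\quad\text{for each fixed }k .
\end{equation}
It also shows that $\Pi_j/M$ is within $o(1)$ of the sequence $(\pi\eta)^{-1/2}e^{-u^2}$ in the norm of absolutely summable sequences. Summing this Gaussian by parts gives $|\Pi(\phi)|/M\le o(1)+C/(\sqrt\eta|\phi|)$. Thus
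\begin{equation}\label{eq:far}
\Pi(\phi)=o(M)\qquad\text{for }\sqrt\eps\le|\phi|\le\pi .
\end{equation}
Moreover, the probability weights $\Pi_j/M$ dominate a fixed multiple of the uniform distribution on the integers with $|u|\le1$. Hence $|\Pi(\phi)|\le M(1-c\min\{1,\eta\phi^2\})$. Put $\mu=\partial_\sigma M/M\sim j_0\asymp\sqrt{\eta\ell}$. Then, for a constant $c_*>0$,
\begin{equation}\label{eq:mid}
|\Pi(\phi)|\le M(1-c_*/\ell)\qquad\text{for }1/(2\mu)\le|\phi|\le\pi .
\end{equation}

As $\sigma$ runs through its interval, $M$ increases from $o(1)$ to a quantity tending to infinity. Define $\sigma_-$ by $M=1$ and $\sigma_+$ by $M=\pi^2(1+c_*/(4\ell))$. By \eqref{eq:M}, $\sigma_\pm\sim2\sqrt{\ell/\eta}$. The function $M$ is affine in $s$, and $0\le\eps\partial_s\Pi_j\le C\Pi_j$. So, in the variables $(s/\eps,\sqrt{\eta\ell}\,\sigma)$, each partial derivative of $M$ is bounded on these two level sets, and the first derivative in the second variable is bounded below. Implicit differentiation proves (i).

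For (ii), note that $F_s=1+o(1)$ at both ends of the segment, by \eqref{eq:FPi} and \eqref{eq:far}. If $|\sigma-\sigma_-|\le\delta$, then $M=1+o(1)$, and the same two formulas give $\Re F_s\ge1/2$ on the whole segment.

Now let $|\sigma-\sigma_+|\le\delta$. If the constant in $\delta$ is small, then $c_*/(8\ell)\le M/\pi^2-1\le c_*/(2\ell)$. By \eqref{eq:FPi}, \eqref{eq:far} and \eqref{eq:mid}, we have $\Re F_s\ge c/\ell$ on the part of the segment where $|\phi|\ge1/(2\mu)$. For $|\phi|\le1/(2\mu)$ put $Z(\phi)=\pi^2-M+\ii M\mu\phi$. Taylor's formula and \eqref{eq:M} give
\[
|F_s-Z|\le(\tfrac12+o(1))M\mu^2\phi^2+O(\sqrt\eps)\le|Z|/3 .
\]
Here $|Z|\ge c/\ell$, and the argument of $Z$ decreases from $-\pi/2+o(1)$ to $-3\pi/2+o(1)$. The argument of $F_s$ follows it within $\arcsin(1/3)$. So $F_s$ leaves the right half-plane and returns to it after one clockwise turn around the origin.
\end{proof}

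\begin{lemma}\label{lem:R}
In \eqref{eq:G}, let $\sigma(t)$ be $\sigma_+(s(t))$, $\sigma_-(s(t))$ or $0$. For $|\Im\theta|\le\delta$ we have $R=O_*(\eps^{2-o(1)})$ and $G=O_*(n^{o(1)})$. If also $|\Re\theta|\le1$, then $|R|\le\eps^{3-o(1)}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:model}(i), $\sigma'=O_*(\eta^{-1/2})$ and $\sigma+\delta\le\sigma^*$ for some $\sigma^*\sim2\sqrt{\ell/\eta}$. The $j$-th $t$-derivative of the $k$-th term of \eqref{eq:R} is therefore bounded by
\[
C_jh\,(|k|^{-1}+|k|\eps^2)(1+|k|/\sqrt\eta)^j\varpi_k(\sigma^*).
\]
For $|k|<\sqrt\eta$ we have $\varpi_k(\sigma^*)\le\eps^{-o(1)}$, and these terms sum to at most $\eps^{3-o(1)}$ by \eqref{eq:scales}. For $|k|\ge\sqrt\eta$ we have $|k|^{-1}\le|k|\eps^2$, and \eqref{eq:gauss} bounds the sum by $h\eps^2\eta\,\eps^{-1-o(1)}=\eps^{2-o(1)}$. The same splitting bounds the $t$-derivatives of $F_s(\theta+\ii\sigma)$ by $\eps^{-o(1)}\log n=n^{o(1)}$.

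For the last claim, write the terms with $|k|\ge\sqrt\eta$ as $y_k(-e^{\ii\xi})^k$, where $\xi=\Re\theta$, and note that $y_{\pm(\eta+1)}=0$. For $k\ge0$ we have $b_k-b_{k+1}=b_k(2k+1)/(\eta+k+1)$. Together with \eqref{eq:r}, this gives, for $\sqrt\eta\le k\le\eta$,
\[
|y_{\pm(k+1)}-y_{\pm k}|\le C(\sigma^*+k/\eta)\,hk\eps^2\varpi_k(\sigma^*).
\]
By \eqref{eq:gauss} these differences sum to at most $\eta^{-1/2}\eps^{2-o(1)}\le\eps^{3-o(1)}$. The partial sums of $(-e^{\ii\xi})^k$ are bounded for $|\xi|\le1$, so summation by parts completes the proof.
\end{proof}

\begin{lemma}\label{lem:winding}
Choose a sign and let $\sigma=\sigma_\pm(s(t))$. Let $\nu=O(\eps)$ be complex, and suppose that $s>\sigma$ and $\pm(s-\sigma-|\Im\nu|)\ge c\eps$. Then $G-\nu^2=e^{\psi}$ on $|\Im\theta|\le\delta$, where $\psi$ is holomorphic and $2\pi$-periodic in $\theta$, $\Re\psi=O(\ell)$ and $\Im\psi=O(1)$.
\end{lemma}
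\begin{proof}
For $|\Re\theta|\le1$, Lemmas \ref{lem:uniform}(iii) and \ref{lem:R} give
\begin{equation}\label{eq:central}
G-\nu^2=(\theta-\theta_1)(\theta-\theta_2)+O(\eps^{3-o(1)}),\qquad \theta_1=\ii(s-\sigma)+\nu,\quad\theta_2=\ii(s-\sigma)-\nu .
\end{equation}
Since $\delta=o(\eps)$, the product has modulus $\asymp|\theta|^2+\eps^2$. For the sign $+$, both roots lie above the strip, and the argument increases by $2\pi+o(1)$ as $\Re\theta$ goes from $-1$ to $1$. For the sign $-$, the roots lie on opposite sides, and the increment is $o(1)$. For $1\le\Re\theta\le2\pi-1$ we have $G-\nu^2=F_s(\theta+\ii\sigma)+o(1/\ell)$, so Lemma \ref{lem:model}(ii) applies. In both cases, on every horizontal line of the strip, the winding number is zero, the argument is bounded, and $c\eps^2\le|G-\nu^2|\le C$. Take the logarithm that is $o(1)$ at $\theta=1$.
\end{proof}

A vanishing winding number does not by itself give invertibility here, because the symbol degenerates as $n\to\infty$. The following lemma, proved in Appendix \ref{app:inv}, supplies the missing estimate. Subscripts $+$ and $-$ on a Fourier series in $\theta$ denote its parts with frequencies $k\ge0$ and $k<0$.

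\begin{lemma}\label{lem:inv}
Let $n^{-3/4}\le\delta\le1$. Let $\psi(t,\theta)$, depending on $n$, be smooth in $t\in J$, and holomorphic and $2\pi$-periodic in $|\Im\theta|<\delta$. Suppose that $\Re\psi=O(\log n)$, $\Im\psi=O(1)$ and $\psi=O_*(n^{o(1)})$. Then $\Re\psi_\pm=O(\log n)$ for $|\Im\theta|\le\delta/2$, and $T(e^\psi)$ is invertible for large $n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Take $\sigma=\sigma_+(s(t))$. We have $s/\eps=g+o(1)$ and
\begin{equation}\label{eq:ratio}
\sigma_\pm/\eps\sim2\sqrt{\ell/(\kappa\log n)}\le(1+o(1))\sqrt{4/(3\kappa)} .
\end{equation}
So, if $J$ is small enough, $s-\sigma\ge2c\eps$ on $J$ for some $c>0$. Let $\lambda=\lambda(n)$ satisfy $|\lambda|\le c^2\eta^2/\max_Jm$, and put $A=G-h^2\lambda m$. Lemma \ref{lem:winding} applies with $\nu^2=h^2\lambda m(t)$, and gives $A=e^\psi$ with $\psi$ smooth in $t$.

For $1\le\Re\theta\le2\pi-1$ we have $|A|\ge c/\ell$ and $A=O_*(n^{o(1)})$. For $|\Re\theta|\le1$ we have
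\[
A=(\theta-\ii(s-\sigma))^2+O_*(\eps^{2-o(1)}),\qquad |A|\asymp|\theta|^2+\eps^2,\qquad s-\sigma=O_*(\eps).
\]
In both regions $|\partial_t^jA/A|\le n^{o(1)}$ for every $j$. Hence $\psi=O_*(n^{o(1)})$. Also $\delta\ge n^{-3/4}$. By Lemma \ref{lem:inv}, the matrix $T(A)=D^{-1}h^2m(\LL-\lambda)D$ is invertible for large $n$. As the sequence $\lambda(n)$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:best}]
Here $\gamma_->0$. Along the indices with $\gamma_-^2\kappa\ge2$, Theorem \ref{thm:above} gives $\Err\to\infty$. Along the others, $\eps^3=O(h\log n)$. Then \eqref{eq:sym} shows that every eigenvalue of $B^2h^2\LL$ has real part at most $f_\eta(\pi)+O(h\log n)$. Comparing with $\lambda_n$ and using Lemma \ref{lem:uniform}(ii), we get
\[
\Err\ge1-f_\eta(\pi)/\pi^2-O(h\log n)\ge c\eta^{-1/2}\ge c\,(n^2\log n)^{-1/6}.
\]
For $\eta=\lfloor n^{2/3}\rfloor$ we have $\kappa\to0$, and Theorem \ref{thm:below}(ii) gives the matching upper bound.
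\end{proof}

\subsection{Proofs of the results of Section \ref{sec:example}}\label{ssec:proofEC}
\begin{proof}[Proof of Theorem \ref{thm:EC}]
Note that $\alpha\kappa=\frac43(\eta/\eta_c)^3$. So (i) follows from Theorem \ref{thm:below}(ii), and the second sentence of (ii) from Theorem \ref{thm:above}.

For the first sentence of (ii), we may pass to a subsequence and assume that $\eps\ge c$. Put $z=e^{\sqrt\alpha h}$. For $j\ge1$,
\[
\frac1{1-z^j}+\frac1{1-z^{-j}}=1,\qquad \frac1{(1-z^j)^2}+\frac1{(1-z^{-j})^2}=1+\frac1{2\sinh^2(j\sqrt\alpha h/2)}\le1+\frac2{\alpha j^2h^2}.
\]
The first identity shows that $s=\sqrt\alpha\,\eps$ exactly. Since $p$ is quadratic, the diagonal entries of $\LL$ equal $\alpha/2-\alpha x_0^2c_0$. Formula \eqref{eq:lagrange} for $c_0$ gives
\[
\frac{h^2}{n}\operatorname{tr}\LL\le\frac{\pi^2}3-\alpha h^2\Big(\eta^2-\eta-\frac12\Big),\qquad\text{whereas}\qquad\frac{h^2}n\sum_{k=1}^n\lambda_k\to\frac{\pi^2}3 .
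\]
As $|\operatorname{tr}\LL-\sum_{k\le n}\lambda_k|\le\Err\sum_{k\le n}\lambda_k$, this completes (ii). Every sequence of orders has a subsequence with $\eta=o(n)$ or with $\eps\ge c$. So (iv) follows from (ii) and Corollary \ref{cor:best}.

It remains to prove (iii). Here $m=1$, and by scale invariance the $a_k$ do not depend on $t$. Let $\mathcal G(\theta)$ be the symbol in \eqref{eq:G} for $\sigma=0$. For constant $\sigma$ the symbol is $\mathcal G(\theta+\ii\sigma)$. If $y<1$, then $\kappa$ is bounded and $\ell\sim\frac13\log n$; if $y=1$, then $\kappa\to\infty$. In both cases \eqref{eq:ratio} gives $(s-\sigma_\pm)/s\to y$. Define
\[
U_n(\zeta)=\frac1{ns}\log\left|\frac{\det(h^2\LL-s^2\zeta)}{\det(h^2\LL)}\right|,\qquad I(\sigma,\zeta)=\frac1{2\pi}\int_{-\pi}^{\pi}\log|\mathcal G(\xi+\ii\sigma)-s^2\zeta|\,d\xi .
\]

\emph{Step 1: the determinant.} Fix $\zeta$ with $|\Im\sqrt\zeta|\ne y$. Take $\sigma=\sigma_+$ if $|\Im\sqrt\zeta|<y$, and $\sigma=\sigma_-$ otherwise. Lemma \ref{lem:winding} gives $\mathcal G(\theta+\ii\sigma)-s^2\zeta=e^{\psi(\theta)}$. For analytic periodic $\psi=\sum_k\psi_ke^{\ii k\theta}$, the identity of Geronimo--Case and Borodin--Okounkov, in the form given in \cite{BW00}, states that
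\[
\det T(e^\psi)=\exp\Big(n\psi_0+\sum_{k\ge1}k\psi_k\psi_{-k}\Big)\det(1-K_1K_2).
\]
Here $K_1$ and $K_2$ are the infinite Hankel matrices with entries $(e^{\psi_--\psi_+})_{n+i+j+1}$ and $(e^{\psi_+-\psi_-})_{-n-i-j-1}$, $i,j\ge0$. By Lemma \ref{lem:inv} these entries have modulus at most $n^Ce^{-\delta(n+i+j)/2}$. So the Hilbert--Schmidt norms tend to zero, and the last determinant tends to one. Parseval's identity on $\Im\theta=\pm\delta$ and \eqref{eq:scales} give $\sum_k|k||\psi_k|^2=O(\ell^2/\delta)=o(\eta)$. Since $ns\sim\sqrt\alpha\,\eta$,
\[
\log|\det(h^2\LL-s^2\zeta)|=nI(\sigma,\zeta)+o(ns).
\]

\emph{Step 2: the integral.} We compare $I(\sigma,\zeta)$ with $I(\sigma,0)$. On $1\le|\xi|\le\pi$ the integrands differ by $O(s^2\ell)=o(s)$. On $|\xi|\le1$ we use \eqref{eq:central}, with $\nu=s\sqrt\zeta$ and with $\nu=0$. In both cases the roots are at distance at least $cs$ from the real axis, so the error term contributes $o(s)$. For complex $\theta_0\to0$,
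\[
\int_{-1}^1\log|\xi-\theta_0|\,d\xi=-2+\pi|\Im\theta_0|+O(|\theta_0|^2).
\]
Therefore
\[
I(\sigma,\zeta)-I(\sigma,0)=\max\{s-\sigma,\,s|\Im\sqrt\zeta|\}-(s-\sigma)+o(s).
\]
By Jensen's formula, $I(\cdot,0)$ is convex, and its slope is minus the winding number of $\mathcal G(\cdot+\ii\sigma)$. The count in the proof of Lemma \ref{lem:winding} shows that this number is $1$ at $\sigma_-$ and $0$ at $\sigma_+$. Hence $|I(\sigma_+,0)-I(\sigma_-,0)|\le\sigma_+-\sigma_-=o(s)$. We conclude that
\[
U_n(\zeta)\to U(\zeta):=\max\{|\Im\sqrt\zeta|-y,\,0\}\qquad\text{whenever }|\Im\sqrt\zeta|\ne y .
\]

\emph{Step 3: the eigenvalues.} By \eqref{eq:sym} and \eqref{eq:scales}, the symmetric part of $X=T(\mathcal G)+3s^2$ is at least $Y=T(f_1)+s^2$ for large $n$. Then $\|Y^{1/2}X^{-1}Y^{1/2}\|\le1$, so the trace norm of $X^{-1}$ is at most $\operatorname{tr}Y^{-1}\le Cn/s$. The inequality $|\det(1+K)|\le\exp\|K\|_{\rm tr}$ gives $U_n(\zeta)\le U_n(-3)+C|\zeta+3|$, and $U_n(-3)$ converges.

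Thus the subharmonic functions $U_n$ are locally uniformly bounded above, and they converge almost everywhere to $U$. Such a sequence is precompact in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{H83}, so it converges to $U$ in $L^1_{\rm loc}$. Hence the positive measures
\[
\frac1{2\pi}\Delta U_n=\frac1{ns}\sum_{k=1}^n\delta_{\lambda_k(\LL)/(\alpha\eta^2)}
\]
converge vaguely to $\frac1{2\pi}\Delta U$. The function $U$ vanishes near $[0,\infty)$. Elsewhere, $\sqrt\zeta$ is a conformal coordinate with values in the upper half-plane, in which $\Delta U$ is the length measure on the line $\Im\sqrt\zeta=y$. This is \eqref{eq:parabola}.
\end{proof}

\begin{remark}
Let $\eta=o(n)$ and $\liminf\eta/\eta_c>1$. Lemmas \ref{lem:uniform}(ii) and \ref{lem:R} give $\mathcal G=\theta^2+O(\eps)$ on $[-\pi,\pi]$. A perturbation of vanishing norm does not change the spectral symbol of a bounded Hermitian sequence \cite[Property S4]{GS17}. So $\{h^2\LL\}_n$ has the exact symbol $\theta^2$, although $\Err\to\infty$.
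\end{remark}

\section{Conclusions}
For the Euler--Cauchy operator, with smoothly continued grid and coefficient, the joint limit suggested in \cite{B19} holds when $\limsup\eta/\eta_c<1$ and fails when $\liminf\eta/\eta_c>1$. The error at the top of the spectrum decreases only like $\eta^{-1/2}$, so the threshold limits the uniform accuracy to $n^{-1/3+o(1)}$. Among orders $\eta=o(n)$, the same scale and the same accuracy govern every problem with $p$ analytic and $(p/w)'\ne0$.

We have not treated the window $\eta/\eta_c\to1$. When $\tau''/\tau'$ is not constant, our two theorems leave the critical constant between the values determined by $\gamma_+$ and $\gamma_-$. When $\tau''$ has a zero, only Theorem \ref{thm:below} applies.

\appendix
\section{Proofs of Section \ref{sec:FD}}\label{app:weights}
\begin{proof}[Proof of Lemma \ref{lem:uniform}]
For $|k|\le\eta$ we have $b_k=\prod_{j=1}^{|k|}\frac{1-u_j}{1+u_j}$ with $u_j=\frac{2j-1}{2\eta+1}$. The function $\log\frac{1-u}{1+u}$ is at most $-2u$ on $[0,1)$, and equals $-2u+O(u^3)$ on $[0,1/2]$. This gives (i).

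The identity $(f_1^j)''=2j(2j-1)f_1^{j-1}-j^2f_1^j$ and \eqref{eq:beta} give the classical expansion $f_\eta=\sum_{j=1}^\eta2f_1^j/\big(j^2\binom{2j}j\big)$. Hence $f_\eta\ge f_1$ and $f_\eta'\ge0$ on $[0,\pi]$. By \eqref{eq:beta}, $f_\eta''\le2$ is strictly decreasing there. This gives the upper bounds and the monotonicity of $f_\eta(\theta)/\theta^2=\int_0^1(1-u)f_\eta''(u\theta)\,du$. Laplace's method gives
\[
\pi^2-f_\eta(\pi)=2\cdot4^\eta\binom{2\eta}{\eta}^{-1}\int_0^\pi\phi\cos^{2\eta}(\phi/2)\,d\phi\sim4\sqrt{\pi/\eta},
\]
which completes (ii).

For (iii) and (iv) use $\binom{2\eta}\eta\ge4^\eta/(2\sqrt\eta)$. If $|\theta|\le5/4$, then $|2-2\cos\theta|\le4\sinh^2(5/8)<1.8$, so $\beta(e^{\ii\theta})=O(2^{-\eta})$. If $z=e^{y+\ii\xi}$ with $|y|\le2$, then
\[
|2-z-z^{-1}|=4\big(\cosh^2(y/2)-\cos^2(\xi/2)\big)\le4\exp\big(y^2/4-\tfrac13\cos^2(\xi/2)\big).
\]
Raise this to the power $\eta$ and integrate in $\xi$.
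\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Let $\Omega_k=\prod_{j\ne k}(x_k-x_j)$ and $S=\sum_{j\ne0}(x_0-x_j)^{-1}$, with $|j|\le\eta$. Differentiating the Lagrange polynomials twice gives
\begin{equation}\label{eq:lagrange}
c_k=-2\,\frac{\Omega_0}{\Omega_k}\,\frac{1+S(x_k-x_0)}{(x_k-x_0)^2}\quad(k\ne0),\qquad c_0=S^2-\sum_{j\ne0}(x_0-x_j)^{-2}.
\end{equation}
The functions $\Lambda(u,v)=\log\frac{\tau(u)-\tau(v)}{u-v}$ and $\chi(t,u)=\frac{\tau(t+u)-\tau(t)}{u\tau'(t)}$ are smooth, with $\partial_1\Lambda(t,t)=g/2$ and $\chi(t,0)=1$. Pairing $j$ with $-j$, we find
\[
s=h\sum_{j\ne0}\partial_1\Lambda(t,t+jh)=\eps g+O_*(\eps^3).
\]
Moreover $\Omega_0/\Omega_k=(-1)^kb_ke^{X}$, where
\[
X(t,k)=\sum_{|j|\le\eta}\big[\Lambda(t,t+jh)-\Lambda(t+kh,t+jh)\big]+\Lambda(t+kh,t+kh)-\Lambda(t,t).
\]
This is defined for real $k$, and $\partial_kX=-s+O_*(h+|k|\eta h^2)$. So $X+ks$ is admissible. So are the logarithms of $\chi=\chi(t,kh)$ and of $p(\frac{x_0+x_k}2)/p(x_0)$. By \eqref{eq:lagrange}, formula \eqref{eq:ak} holds with
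\[
r=e^{\tilde\Xi}(1+ks\chi)-(1+ks),\qquad \tilde\Xi\text{ admissible}.
\]
We have $\tilde\Xi=O_*(|k|h+k^2\eps h)$, where $|k|h\le2\eps$ and $k^2\eps h=\eps^2k^2/\eta$. Hence $e^{\tilde\Xi}=O_*(e^{\eps k^2/\eta})$ and $e^{\tilde\Xi}-1=O_*((|k|h+k^2\eps h)e^{\eps k^2/\eta})$. Now \eqref{eq:r} follows from
\[
\partial_kr=e^{\tilde\Xi}(1+ks\chi)\,\partial_k\tilde\Xi+s\Big(e^{\tilde\Xi}\,\frac{\tau'(t+kh)}{\tau'(t)}-1\Big).
\]

For the diagonal, \eqref{eq:lagrange} gives
\[
a_0=-s^2+\sum_{j\ne0}\frac1{j^2\chi(t,jh)^2}+\frac{h^2\tau'^2}{p(x_0)}\sum_{|k|\le\eta}c_k\,p\Big(\frac{x_0+x_k}2\Big).
\]
The case of a uniform grid and constant $p$ shows that $d_0=\sum_{0<|j|\le\eta}j^{-2}$. Pairing $j$ with $-j$, the first sum is therefore $d_0+O_*(\eta h^2)$. If $p$ is analytic, then $p(\frac{x_0+x}2)$ is its Taylor polynomial of degree $2\eta$ at $x=x_0$ plus $(x-x_0)^{2\eta+1}W(x_0,x)$. Here $W$ is holomorphic and bounded by $C^\eta$ on a fixed complex neighbourhood of the diagonal. The polynomial contributes $p''(x_0)/4$ to the last sum. Since $h^2c_k=O_*(k^{-2}e^\eta)$ for $k\ne0$, the rest contributes $O_*(C^\eta\eps^{2\eta-1})=O_*(1)$. This proves the formula for $a_0$.
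\end{proof}

\section{Proof of Lemma \ref{lem:inv}}\label{app:inv}
We construct an approximate triangular factorization. For a fixed symbol this is a standard approach to variable-coefficient Toeplitz matrices, see \cite{ES01}. We carry the expansion to arbitrary order, which absorbs the polynomial growth of the factors.

\begin{proof}
The conjugate function $\tilde u$ of a periodic function $u$ satisfies
\begin{equation}\label{eq:conj}
\|\tilde u\|_\infty\le C\big(\|u\|_\infty\log n+\|u'\|_\infty/n\big),
\end{equation}
as one sees by splitting the singular integral at distance $1/n$. On a horizontal line, $\Re(\psi_+-\psi_-)$ is the mean of $\Re\psi$ minus the conjugate function of $\Im\psi$. For $|\Im\theta|\le\delta/2$, Cauchy's estimate gives $\partial_\theta\psi=O(\delta^{-1}\log n)$. So \eqref{eq:conj} proves the first claim.

Composing with a smooth map $\R\to J$ that is the identity on $[0,1]$ and has bounded derivatives, we may assume that the hypotheses hold for $t\in\R$. Let $\mathcal S$ be the class of periodic holomorphic symbols whose $t$-derivatives of each order are bounded by $n^{o(1)}$ on $\R\times\{|\Im\theta|\le c\delta\}$, for every $c<1$. It is an algebra containing $\psi$. It is stable under $\partial_t$ and $\delta\partial_\theta$, and, by \eqref{eq:conj}, under taking the parts $\pm$. Denote these parts by $\mathcal S_\pm$.

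On square-summable sequences over $\mathbb Z$ define $(\operatorname{Op}(A)u)_i=\sum_kA_k(t_i)u_{i+k}$. Let each of $A,A'$ be an element of $\mathcal S$ multiplied by one of $e^{\psi}$, $e^{\pm\psi_+}$, $e^{\pm\psi_-}$. For large $n$, any fixed $t$-derivative of their $k$-th coefficients is bounded by $n^Ce^{-\delta|k|/2}$, where $C$ depends only on $\psi$. Put $\vartheta=h/\delta\le n^{-1/4}$. Taylor's formula for $A'(t+kh,\theta)$ in $t$ gives, for each fixed $N$,
\[
\operatorname{Op}(A)\operatorname{Op}(A')=\sum_{j<N}\frac{\vartheta^j}{j!}\operatorname{Op}\big((-\ii\delta\partial_\theta)^jA\cdot\partial_t^jA'\big)+O(n^C\vartheta^N)
\]
in operator norm. Here and below the exponent $C$ does not depend on $N$.

We choose $y_j\in\mathcal S_+$ and $x_j,z_j\in\mathcal S_-$, $1\le j<N$, so that
\begin{gather*}
Y=\operatorname{Op}\Big(e^{-\psi_+}\big(1+\textstyle\sum\vartheta^jy_j\big)\Big),\qquad X=\operatorname{Op}\Big(e^{\psi_-}\big(1+\textstyle\sum\vartheta^jx_j\big)\Big),\\
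Z=\operatorname{Op}\Big(e^{-\psi_-}\big(1+\textstyle\sum\vartheta^jz_j\big)\Big)
\end{gather*}
satisfy
\[
Y\operatorname{Op}(e^\psi)=X+O(n^C\vartheta^N),\qquad ZX=1+O(n^C\vartheta^N).
\]
At order $\vartheta^j$ the first relation reads $y_j+v_j=x_j$, where $v_j\in\mathcal S$ is determined by the earlier terms. Take $y_j=-(v_j)_+$ and $x_j=(v_j)_-$. The second relation determines $z_j$ as a sum of nonempty products of derivatives of $\psi_-$, of the $x_i$, and of the earlier $z_i$. Hence $z_j\in\mathcal S_-$. Thus $Y$ is upper triangular, $X$ and $Z$ are lower triangular, and all three have norm at most $n^C$.

Suppose that $T(e^\psi)u=0$ with $\|u\|=1$. Then $v=\operatorname{Op}(e^\psi)u$ vanishes on $\{1,\dots,n\}$. For $1\le i\le2n/3$, the entry $(Yv)_i$ involves only the $v_j$ with $j>n$. So it is $O(n^Ce^{-n\delta/6})$, and $n\delta\ge n^{1/4}$. Also $(Xu)_i=0$ for $i\le0$. Hence the restriction of $Xu$ to $i\le2n/3$ has norm $O(n^C\vartheta^N)$. Applying the lower triangular operator $Z$ gives the same bound for the restriction of $u$.

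The hypotheses are invariant under $(t,\theta)\mapsto(1-t,-\theta)$, which reverses the indices. So the same bound holds on $i\ge n+1-2n/3$. Therefore $1=\|u\|=O(n^{C-N/4})$. For $N>4C$ this is impossible when $n$ is large.
\end{proof}

\end{document}
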